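# Same Distributions, same Mechanisms - On Deciding the Equivalence of Recursive Probabilistic Logic Program Structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when two structures of probabilistic logic programs induce the same set of distributions across all databases. The structures are free of equality and constants, but they may be recursive, ground to cyclic graphs and use stratified negation. Suppose that their union has no feedback loop within a single tuple of individuals. We prove that they then induce the same distributions if and only if they describe the same causal mechanisms. No faithfulness assumption is needed. The mechanisms of a structure are classified by a polyhedral cone, which is computable when the databases are unrestricted. Hence, equivalence of such structures is decidable, although it is undecidable for the same programs read as Datalog. The proof clones individuals and reduces modulo a prime in order to untie the parameter shared by the instances of a clause.

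**Keywords:** Probabilistic Logic Programming; Program Equivalence; Decidability; Cyclic Causal Models; Causal Structure Discovery

## 1 Introduction

A program structure is a probabilistic logic program whose probabilities are left open. It expresses a causal hypothesis, and observations cannot separate two hypotheses that allow the same distributions. Rückschloß and Weitkämper [RW] therefore ask when two program structures induce the same set of distributions.

**Example 1** *Firms adopt a technical standard spontaneously or by imitating an arbitrary other firm. Within a circle of three trading partners, a firm may also follow the partner it pays. This is the structure $\mathbf P_1$:*

```
adopts(X) : _ .
adopts(X) : _ :- adopts(Y).
adopts(X) : _ :- adopts(Y), pays(X,Y), pays(Y,Z), pays(Z,X).
```

*The rival structure $\mathbf P_2$ lets a firm follow the partner that pays it, i.e. its last clause has the cause `adopts(Z)`. On every database both structures have the same complete, cyclic ground graph. On a single circle of three firms they even yield the same distribution for all parameters, by symmetry. Can any database tell them apart?*

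In [RW] each acyclic structure is assigned a Datalog program, its Pearl identifier, that records adjacencies and unshielded colliders. Under a faithfulness assumption, faithfully indistinguishable structures have equivalent identifiers. This test can only refute, it sees only the ground graph, and it leads to the equivalence of Datalog programs, which is undecidable [Sh93].

Later work proves faithfulness for a fragment [RW23a], reconstructs positive acyclic propositional programs from a known dependency graph [RW23b], and orients edges of faithful acyclic programs by prescribed symmetries [WRW26]. Cyclic relational models have been studied through their independencies [AAZ22]. For generative Datalog, which contains deterministic Datalog, equivalence is undecidable, with a decidable criterion for a restricted class [Bá17].

Here we compare the distributions themselves. Under one graphical condition, which cannot be dropped, we show that equivalent structures describe the same causal mechanisms (Theorems 1 and 2). For unrestricted databases this yields a decision procedure (Theorem 3). It covers nonlinear recursion, stratified negation and the programs used to prove Datalog equivalence undecidable.

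## 2 Preliminaries

We use the language of [RW] with one sort and without constants or equality. Unlike [RW], we allow cyclic ground graphs. Fix a finite relational vocabulary whose predicates are divided into **logical** and **random** ones.

**Definition 1 (Program Structure)** *A **clause** is an expression*
$$R:\_\leftarrow R_1,\dots,R_a,L_1,\dots,L_b .$$
*Its **effect** $R$ is a random atom, its **causes** $R_j$ are random literals, and its **condition** consists of the logical literals $L_j$. Atoms may share variables, but no variable occurs twice within one random atom. A **program structure** $\mathbf P$ is a finite family of clauses. A **choice of parameters** $\pi$ gives each clause $r$ a probability $\pi_r\in[0,1]$.*

**Definition 2 (Cloning)** *A **database** $D$ is a finite structure for the logical predicates. Its domain $V$ is the set of **individuals**. For $n:V\to\mathbb N_{\ge1}$ the database $D_n$ has the individuals $(v,j)$ with $v\in V$ and $j\in\mathbb Z/n_v$. A logical atom holds in $D_n$ if and only if its projection holds in $D$.*

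**Assumption 1** *We fix a class $\mathcal K$ of databases such that $D\in\mathcal K$ implies $D_n\in\mathcal K$ for all $n$.*

**Remark 1** *The class $\mathcal K$ takes the role of the internal part and the constraints in [RW]. If these use no equality, no constants and no repeated variables in heads, Assumption 1 holds for the resulting models. Indeed, by induction over strata and derivations, an atom is derived on the clones exactly when its projection is derived. Acyclic family trees with their ancestor relation are an example.*

From now on an **atom** is a ground random atom, and a **state** is a set of atoms. The **support** $\operatorname{supp}h$ of an atom is the set of its arguments. An atom is **proper** if its arguments are pairwise distinct. We write $S+h$ and $S-h$ for adding and removing an atom.

**Definition 3 (Grounding)** *An **instance** of a clause in $D$ is an assignment of individuals to its variables that satisfies the condition. We read it as a ground clause consisting of an effect and causes. The **ground graph** has an edge from the atom of each cause of an instance to its effect.*

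Different assignments count as different instances. Note that injective instances contain only proper atoms.

**Assumption 2** *All program structures are **stratified**: for no $D\in\mathcal K$ does a negative cause induce an edge on a cycle of the ground graph.*

This holds for acyclic structures and for structures that are stratified in the usual sense. Every set of instances then has a unique stable model [GL88].

**Definition 4 (Semantics)** *Select the instances in $D$ independently, those of the clause $r$ with probability $\pi_r$. We denote by $\mu_D^{\mathbf P,\pi}$ the distribution of the stable model of the selected instances.*

This is the distribution semantics. On acyclic structures it agrees with the semantics of [RW].

**Definition 5 (Derivation & Possible State)** *An instance is **active** in a state $S$ if all its causes are true in $S$. A **derivation** of $S$ lists the atoms of $S$, each with an instance that has this effect, is active in $S$, and whose positive causes come earlier in the list. A state with a derivation is **possible**.*

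By [Fa94], a state $S$ is the stable model of a selection if and only if it has a derivation from selected instances and every selected instance active in $S$ has its effect in $S$. Hence, only possible states have positive probability. All of them do if the parameters lie in $(0,1)$.

## 3 Main Results

**Definition 6 (Equivalence)** *Choices of parameters $\pi_1,\pi_2$ for structures $\mathbf P_1,\mathbf P_2$ **induce the same distributions** if $\mu_D^{\mathbf P_1,\pi_1}=\mu_D^{\mathbf P_2,\pi_2}$ for all $D\in\mathcal K$. The structures are **equivalent** if every choice of parameters for either one induces the same distributions as some choice for the other.*

**Remark 2** *One choice of parameters has to serve all databases. Often this makes no difference. Suppose that $\mathcal K$ is closed under disjoint unions, no predicate is nullary, and the positive body atoms of each clause contain and connect all its variables. The distribution on a disjoint union is then a product. By compactness of the parameter cube, matching each database separately implies matching all of them at once.*

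**Problem 1** *Decide whether two given program structures are equivalent.*

For $h\notin S$ let $N_r(h,S)$ be the number of instances of $r$ that have the effect $h$ and are active in $S$. If an intervention sets all atoms other than $h$ to their values in $S$, then $h$ holds with probability
$$p_h(S):=1-\prod_r(1-\pi_r)^{N_r(h,S)}.$$

**Definition 7 (Mechanism)** *We say that $(\mathbf P_2,\pi_2)$ has the **same mechanism** as $(\mathbf P_1,\pi_1)$ if both yield the same value $p_h(S)$ for every $D\in\mathcal K$, every state $S$ that is possible for $\mathbf P_1$ and every $h\notin S$.*

**Proposition 1** *Programs with the same mechanism induce the same distributions.*

The converse fails for a familiar propositional reason; compare [EB26, Theorem 3.4].

**Example 2** *Take the clauses `a(X) : _` and `b(X) : _`. Add either `b(X) : _ :- a(X)` or `a(X) : _ :- b(X)`. Both structures describe exactly the independent, identically distributed pairs $(a(v),b(v))$ with non-negative covariance. They are equivalent, but their mechanisms differ.*

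In this example the two structures together form a loop that never leaves the individual $v$. We show that such loops are the only obstruction.

**Definition 8 (Tuple Cycle)** *The **joint graph** of $\mathbf P_1$ and $\mathbf P_2$ on $D$ consists of the edges induced by the injective instances of either structure. A **tuple cycle** is a closed walk in this graph that passes through two different atoms with the same support $H$ and visits only atoms whose support contains $H$.*

**Assumption 3** *The structures $\mathbf P_1$ and $\mathbf P_2$ have no tuple cycle on any $D\in\mathcal K$.*

**Remark 3** *A tuple cycle enters an atom with support $H$ through a cause that contains all variables of its effect. So Assumption 3 holds if no such cause lies on a cycle of the predicate dependency graph of $\mathbf P_1\cup\mathbf P_2$. In particular, it holds for any two structures in which every cause omits a variable of its effect, as in Example 1. It also permits comparing `active(X) : _ :- friend(X,Y)` with `friend(X,Y) : _ :- active(X)`, where both predicates are random.*

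Our key result states that a program with small probabilities reveals its mechanism.

**Theorem 1 (Identifiability for Small Parameters)** *Let $\mathbf P_1$ and $\mathbf P_2$ have the same possible states, and let $w_r>0$ for every $r\in\mathbf P_1$. There is an $\varepsilon>0$ with the following property. If $0<s<\varepsilon$ and an arbitrary choice $\pi_2$ for $\mathbf P_2$ induces the same distributions as the choice $sw$ for $\mathbf P_1$, then both programs have the same mechanism.*

The proof has three steps. First, we show that an equivalence along a curve of parameters persists when different tuples of individuals use different points of the curve. This allows us to switch instances off. Second, we simulate interventions by cloning individuals and switching off the instances that join two clones of one individual. Finally, we compare the intervened programs at a smallest state where their mechanisms differ.

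To classify mechanisms by finite data, let $k$ bound the number of variables in the clauses of both structures.

**Definition 9 (Types & Mechanism Cone)** *A **local world** is a database with at most $k$ individuals together with a state of proper atoms. It need not come from $\mathcal K$. A **type** $\tau$ is a local world with a distinguished proper atom that is false in it, taken up to isomorphism.*

*A structure $\mathbf P$ **realizes** $\tau$ if this local world arises from some $D\in\mathcal K$ and a possible state by restricting to a set of individuals and to proper atoms. Let $\mathcal T(\mathbf P)$ be the finite set of realized types.*

*Let $N_r(\tau)$ count the active instances of $r$ in $\tau$ that have the distinguished effect and map the variables bijectively onto the individuals of $\tau$. The **mechanism cone** of $\mathbf P$ is*
$$\operatorname{Cone}(\mathbf P):=\Big\{\sum_{r\in\mathbf P}\lambda_rN_r:\lambda_r\ge0\Big\}\subseteq\mathbb R^{\mathcal T(\mathbf P)}.$$

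**Theorem 2 (Classification)** *Under Assumptions 1 to 3 the following statements are equivalent:*

a) *$\mathbf P_1$ and $\mathbf P_2$ are equivalent.*

b) *They have the same possible states, and every choice of parameters for either one has the same mechanism as some choice for the other.*

c) *$\mathcal T(\mathbf P_1)=\mathcal T(\mathbf P_2)$ and $\operatorname{Cone}(\mathbf P_1)=\operatorname{Cone}(\mathbf P_2)$.*

**Corollary 1** *Suppose that every state is possible, for instance because each random predicate has a clause with empty body. If $\mathbf P_1$ and $\mathbf P_2$ are equivalent, every choice of parameters for one is matched by a choice for the other that gives the same distribution after every intervention.*

**Example 3** *In Example 1 every state is possible. Consider the type in which $1$ pays $2$, $2$ pays $3$, $3$ pays $1$, only `adopts(2)` holds, and `adopts(1)` is distinguished. The last clause of $\mathbf P_1$ has $N_r(\tau)=1$, while all clauses of $\mathbf P_2$ have $N_r(\tau)=0$. Hence, the structures are not equivalent.*

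**Example 4** *Equivalence may rest on an invariant of the recursion. Consider*

```
reach(X,Y) : _ :- hub(X), link(X,Y).
reach(X,Z) : _ :- reach(X,Y), link(Y,Z).
```

*Adding `hub(X)` to the second clause gives an equivalent structure, since no type that separates the two versions is realized.*

Theorem 2 leaves only the question of which types are realized. Without an internal part and constraints we can answer it.

**Theorem 3 (Decidability)** *Let $\mathcal K$ be the class of all databases. Equivalence of two stratified program structures without tuple cycles is decidable in doubly exponential time, and in exponential time if the arities are bounded.*

**Remark 4** *The deterministic counterpart of Theorem 3 is false. A grammar in Chomsky normal form yields clauses `a(X,Z) :- b(X,Y), c(Y,Z)` and `a(X,Y) :- e(X,Y)`, to which Remark 3 applies. Given two grammars with disjoint nonterminals, form two programs that contain both. Give a new predicate the productions of the first start symbol in one program and of the second in the other. With all probabilities equal to one, these programs induce the same distributions exactly when the two languages agree, which is undecidable [Sh93].*

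*Likewise, Theorem 3 fails for arbitrary Datalog internal parts. Put both grammars into the internal part and compare `r(X,Y) : _ :- start1(X,Y)` with `r(X,Y) : _ :- start2(X,Y)`.*

## 4 Conclusion

In the absence of tuple cycles, the set of distributions of a program structure determines its set of causal mechanisms. The realized types and the mechanism cone form a complete invariant, and on unrestricted databases this invariant is computable. Neither acyclicity nor faithfulness is required.

Two questions remain open. We do not know whether equivalence is decidable in the presence of tuple cycles, where Example 2 rules out our classification. Further, Theorem 1 identifies a single program only for small probabilities. This suffices for structures, but we have not shown identifiability for all, or almost all, parameters.

## Proof Appendix

We begin with a substitute for the factorization of a Bayesian network. It is a version of the recursions known for random graphs [Gi59] and epidemics [Ba86]. A **ground program** is a finite stratified family of ground clauses, each with its own probability. Definitions 4 and 5 apply to it, and $p_h(S)$ is the probability that some clause with effect $h$ that is active in $S$ is selected.

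**Lemma 1** *Define integer polynomials $G_S$ in indeterminates $x_{h,T}$, $h\notin T$, recursively by*
$$\sum_{T\subseteq S}G_T\prod_{h\in S\setminus T}(1-x_{h,T})=1.\tag{1}$$

a) *In a ground program let $g(S)$ be the probability that $S$ has a derivation from selected clauses. Then $g(S)$ is the value of $G_S$ at $x_{h,T}=p_h(T)$, and $S$ has the probability $g(S)\prod_{h\notin S}(1-p_h(S))$.*

b) *Every monomial of $G_S$ has the form $\prod_{h\in S}x_{h,T_h}$ with $T_h\subseteq S-h$. The coefficient of $x_{h,S-h}$ in $G_S$ is $G_{S-h}$.*

c) *The values of all $G_S$ are unchanged if we alter the values of $x_{h,T}$ only for sets $T$ at which $G_T$ has the value zero.*

*Proof.* a) Derivability of $S$ concerns clauses with effects in $S$, and the other condition for stability concerns the remaining clauses. This gives the product formula. Now keep only the clauses with effects in $S$. The stable model is then a subset of $S$, and $g(T)$ is unchanged for $T\subseteq S$. Summing the product formula over these $T$ gives (1).

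b) By induction, every monomial of $G_S$ contains at most one indeterminate $x_{h,T}$ for each $h\in S$, with $T\subseteq S-h$, and no others. Fix $a\in S$ and set all $x_{a,T}$ to zero. The terms of (1) with $a\notin T$ sum to one, by (1) for $S-a$. Those with $a\in T\subsetneq S$ vanish by induction. So $G_S$ vanishes, i.e. every monomial contains some $x_{a,T}$. Finally, among the terms of (1) with $T\ne S$, only the one with $T=S-h$ contains $x_{h,S-h}$.

c) This follows from (1) by induction on $S$. □

*Proof of Proposition 1.* The two programs differ only in values $p_h(T)$ for which the first has $g(T)=0$. By Lemma 1 they have the same function $g$ and the same distribution. □

Next, we relate instances to types by homomorphism counting in the manner of [Lo67, CV93]. The **content** of an instance $\kappa$ is the vector $c\in\mathbb N^V$ with $c_v=|\kappa^{-1}(v)|$. Such an instance has $n^c:=\prod_vn_v^{c_v}$ **lifts** to $D_n$, and all instances in $D_n$ are lifts. Write $S_n$ for the preimage of a state $S$. A lift is active in $S_n$ if and only if its projection is active in $S$.

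**Lemma 2** *If $S$ is possible, so is $S_n$. If all $n_v\ge k$, the set of proper atoms of $S_n$ has a derivation from injective instances. In particular, every realized type is realized by a state with such an injective derivation.*

*Proof.* Order the atoms by the positions of their projections in a derivation of $S$. As the variables of an effect are distinct, an instance with effect $h$ has a lift with any prescribed effect above $h$. If that effect is proper and all $n_v\ge k$, the lift can be chosen injective, so that it involves only proper atoms. For the last claim, restrict to one clone of each individual of the type. □

**Lemma 3** *Let $\lambda_1,\lambda_2$ be real vectors. The equation*
$$\sum_{r\in\mathbf P_1}\lambda_{1,r}N_r=\sum_{r\in\mathbf P_2}\lambda_{2,r}N_r$$
*holds at all $\tau\in\mathcal T(\mathbf P_1)$ if and only if it holds at all $(h,S)$ with $S$ possible for $\mathbf P_1$ and $h\notin S$.*

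*Proof.* Assume that it holds at all such $(h,S)$, and let $\tau$ be realized by $D$, $S$ and $h$ on $U\subseteq V$. Apply the equation to $S_n$ and an atom $h'$ above $h$. An instance with effect $h$ and content $c$ has $n^c/\prod_{v\in\operatorname{supp}h}n_v$ lifts with effect $h'$. We obtain a polynomial identity in $n$. Comparing the coefficients for the indicator vector $c$ of $U$ gives the equation at $\tau$.

Conversely, let $S$ be possible and $h\notin S$ an atom of arity $a$. Choose $n$ constant and large, and choose a proper atom $h'$ above $h$. For $a\le j\le k$, sum the equations for the types of $(D_n,S_n,h')$ on all $j$-element sets containing $\operatorname{supp}h'$. This equates the weighted numbers of active injective instances with $j$ variables and effect $h'$. Each instance with $j$ variables and effect $h$ has $(1+o(1))n^{j-a}$ injective lifts with effect $h'$. Divide by $n^{j-a}$, let $n\to\infty$ and sum over $j$. □

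We turn to Theorem 1. A **Nash function** is a real analytic function that is algebraic over the rational functions. The Nash curve selection lemma [BCR98, Proposition 8.1.13] states the following. For each point $x$ in the closure of a semialgebraic set $A$ there is a Nash map $\varphi$ on $(-1,1)$ with $\varphi(0)=x$ and $\varphi((0,1))\subseteq A$.

**Lemma 4** *If Theorem 1 fails, there are Nash maps $\pi_1(t),\pi_2(t)$ and an integer $m\ge1$ with the following properties:*

i) *For small $t>0$ they are choices of parameters with the same distributions and different mechanisms.*

ii) *Every $\pi_{1,r}(t)$ has order exactly $m$ at $0$, and every $\pi_{2,r}(t)$ is $O(t^m)$.*

*Proof.* Equality of distributions and equality of mechanisms are given by systems of polynomial equations. By Hilbert's basis theorem finitely many suffice. So the counterexamples $(s,\pi_2)$ form a semialgebraic set, and by compactness its closure contains a point with $s=0$. Curve selection yields $s(t)$ and $\pi_2(t)$. Put $\pi_1(t)=s(t)w$ and let $m$ be the order of $s(t)$.

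Let $r\in\mathbf P_2$. Suppose first that $N_r(h,T)=0$ for all databases, all possible $T$ and all $h\notin T$. Then we replace $\pi_{2,r}$ by zero, which preserves i) by Proposition 1.

Otherwise take an instance $\kappa$ of $r$ that is active in a possible state $T$ and has an effect $h\notin T$. Remove from $T$ all atoms that are not ancestors of $h$ in the ground graph of $\mathbf P_2$. Then $T$ stays possible and $\kappa$ stays active.

A selection for $\mathbf P_2$ with stable model $T$ does not contain $\kappa$. Add $\kappa$ to it. Ancestors of $h$ outside the strongly connected component of $h$ keep their values. Inside the component all edges are positive, so the model can only grow there. Hence, the new stable model contains $T+h$. For the common distribution $\mu$ this gives
$$\pi_{2,r}(t)\,\mu(T)\le\mu(\{S:S\supseteq T+h\}).$$
Evaluate $\mu$ in $\mathbf P_1$. Since $T$ is possible, $\mu(T)\ge Ct^{m|T|}$ for some $C>0$ and small $t$. The event on the right requires $|T|+1$ selected instances, so its probability is $O(t^{m(|T|+1)})$. □

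The next lemma is the central step. Discarding the non-trivial orbits of a group modulo a prime is a standard counting device, see e.g. [FJ15]. We combine it with the Frobenius map.

**Lemma 5 (Untying)** *Let $\pi_1(t),\pi_2(t)$ be Nash maps that induce the same distributions for small $t>0$. Fix $D\in\mathcal K$ and a state $S$ of proper atoms. Take an indeterminate $t_c$ for every content $c$, and give each instance of $r\in\mathbf P_i$ with content $c$ the probability $\pi_{i,r}(t_c)$. Then both structures assign the same probability to $S$, as a power series in the $t_c$.*

*Proof.* The probability of $S$ is an integer polynomial in the probabilities of the instances. Let $\Psi$ be the difference of the two power series, and assume $\Psi\ne0$.

By Eisenstein's argument, the Taylor coefficients of a Nash function $f$ lie in a finitely generated subring of $\mathbb R$. Indeed, let $F(t,y)$ be its minimal polynomial and $d$ the order of $\partial_yF(t,f)$. Write $f=f_0+t^{d+1}u$ with a polynomial $f_0$ and $u(0)=0$. Expanding $F(t,f)=0$ gives $u=t\tilde F(t,u)$ for a real polynomial $\tilde F$, which determines the coefficients of $u$ recursively.

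Choose a finitely generated subring that contains all coefficients of $\pi_1,\pi_2$ and the inverse of a non-zero coefficient of $\Psi$. Its quotient by a maximal ideal is a finite field $\mathbb F_q$. From now on we compute over $\mathbb F_q$, where $\Psi$ is still non-zero.

Let $n_v=q^{e_v}$ for some $e\in\mathbb N^V$, and consider either structure on $D_n$ with the parameters $\pi_i(t)$. The group $\prod_v\mathbb Z/n_v$ acts on $D_n$ by automorphisms. It is transitive on the atoms above each proper atom. Hence, the invariant subsets of $S_n$ are the $T_n$ with $T\subseteq S$. All other orbits of subsets have sizes that vanish in $\mathbb F_q$. So (1) becomes
$$\sum_{T\subseteq S}g(T_n)\prod_{h\in S\setminus T}\ \prod_{h'\text{ above }h}\big(1-p_{h'}(T_n)\big)=1,$$
and the same holds for every subset of $S$.

For any atom $h$, the product over $h'$ contains one factor for each instance in $D$ that is active in $T$ and has the effect $h$. For an instance of $r$ with content $c$ this factor is
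$$\big(1-\pi_{i,r}(t)\big)^{n^c}=1-\pi_{i,r}\big(t^{n^c}\big),$$
because $n^c=q^{e\cdot c}$ is a power of $q$. Thus the $g(T_n)$ satisfy the recursion (1) of the untied program on $D$ at $t_c=t^{q^{e\cdot c}}$. By Lemma 1 a), the probability of $S_n$ equals the untied probability of $S$ at this point. As $D_n\in\mathcal K$, the substitution $t_c=t^{q^{e\cdot c}}$ annihilates $\Psi$ for every $e$.

Choose $e^0$ such that the finitely many numbers $e^0\cdot c$ are distinct, and order the indeterminates by decreasing $e^0\cdot c$. Let $\alpha$ be the lexicographically least exponent vector in $\Psi$. Put $e=je^0$, where $q^j>\sum_c\alpha_c$. Any other exponent vector of $\Psi$ exceeds $\alpha$ at the first position $c$ where they differ. Under the substitution it gains at least $q^{e\cdot c}$ in degree there, and it loses less than $q^{e\cdot c}$ at all later positions together. So the term of $\alpha$ cannot cancel, a contradiction. □

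Fix maps $\pi_1,\pi_2$ as in Lemma 4. Choose $t_0>0$ such that on $(0,t_0]$ their power series converge, all values lie in $[0,1)$, and those of $\pi_1$ are positive.

A **weighting** $z$ of $D$ assigns a number $z_U\in[0,1]$ to each $U\subseteq V$. The ground program $\mathbf Q_i(D,z)$ consists of the injective instances of $\mathbf P_i$, where an instance of $r$ with image $U$ has the probability $\pi_{i,r}(z_Ut)$. In Lemma 5 put $t_c=z_Ut$ if $c$ is the indicator vector of $U$, and $t_c=0$ otherwise. Since $\pi_i(0)=0$, we obtain for all $D\in\mathcal K$, all $z$ and $0<t\le t_0$:
$$\mathbf Q_1(D,z)\text{ and }\mathbf Q_2(D,z)\text{ have the same distribution.}\tag{2}$$

We use (2) to simulate an intervention. Fix $D\in\mathcal K$, a positive weighting $z$, a set $H\subseteq V$ and a state $S$ with an injective derivation in $\mathbf P_1$. Call a proper atom **inner** if its support contains $H$, and **outer** otherwise. Let $Z$ be the set of outer atoms of $S$.

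Let $\mathbf Q_i^Z$ arise from $\mathbf Q_i(D,z)$ by keeping the instances with inner effects and fixing the outer atoms to their values in $Z$. For a set $X$ of inner atoms, $g_i(X)$ and $p_{i,h}(X)$ refer to $\mathbf Q_i^Z$. Further, consider the instances of $\mathbf Q_i(D,z)$ whose image contains $H$, which are active in $Z\cup X$, and whose effect is not in $Z\cup X$. Let $f_i(X)>0$ be the probability that none of them is selected.

**Lemma 6 (Freezing)** *For every set $X$ of inner atoms we have*
$$g_1(X)f_1(X)=g_2(X)f_2(X).$$
*If $g_1(X)>0$, all types occurring in $(D,Z\cup X)$ lie in $\mathcal T(\mathbf P_1)$.*

*Proof.* For $H=\emptyset$ this follows from (2) and Lemma 1 a). Otherwise clone each individual of $H$ exactly $n\ge2$ times and keep the others. Each $j\in(\mathbb Z/n)^H$ selects a copy of $D$. Give every subset of a copy the weight of its projection, and give all other sets the weight zero. The resulting ground programs are unions of $n^{|H|}$ copies of $\mathbf Q_i(D,z)$.

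Call the $n^{|H|-1}$ copies with $\sum_vj_v=0$ **special**, and the remaining $M=n^{|H|}-n^{|H|-1}$ copies **ordinary**. An atom or instance of a copy that mentions a clone of every member of $H$ belongs to this copy only. Every other one belongs to some special copy, since a missing coordinate of $j$ can be chosen freely.

Let $S^*$ be the state that equals $S$ on the special copies and $Z\cup X$ on the ordinary ones, and is false elsewhere. Let $\mu_i(S^*)$ be its probability. We claim that
$$C_i^{\,n^{|H|-1}}\big(g_i(X)f_i(X)\big)^M\le\mu_i(S^*)\le\big(g_i(X)f_i(X)\big)^M\tag{3}$$
for a constant $C_i>0$ that does not depend on $n$.

If $S^*$ is stable, each ordinary copy derives $X$ given $Z$ and selects none of the instances counted by $f_i(X)$. These events concern disjoint sets of instances, which gives the upper bound.

For the lower bound, require in addition that an instance of a special copy is selected exactly if its probability is positive and its effect lies in $S^*$. This is independent of the previous events and has probability at least $C_i^{\,n^{|H|-1}}$. The state $S$ has positive probability in $\mathbf Q_1(D,z)$, and by (2) also in $\mathbf Q_2(D,z)$. So every special copy derives $S$. This derives all outer atoms of $S^*$, after which the ordinary copies derive their inner atoms. No selected active instance has its effect outside $S^*$. Hence, $S^*$ is stable, and (3) follows.

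By (2) we have $\mu_1(S^*)=\mu_2(S^*)$. Take $M$-th roots in (3) and let $n\to\infty$ to obtain the equation. If $g_1(X)>0$, then (3) shows that $S^*$ is possible for $\mathbf P_1$, and an ordinary copy carries the types of $(D,Z\cup X)$. □

*Proof of Theorem 1.* Assume that the theorem fails and keep the notation above. Put $\lambda_{i,r}(t)=-\log(1-\pi_{i,r}(t))$ and, for $\tau\in\mathcal T(\mathbf P_1)$,
$$\delta_\tau(t):=\sum_{r\in\mathbf P_1}\lambda_{1,r}(t)N_r(\tau)-\sum_{r\in\mathbf P_2}\lambda_{2,r}(t)N_r(\tau).$$
By Lemma 3 and Lemma 4 i), not all $\delta_\tau$ vanish. Let $\nu\ge1$ be their least order at $0$. Among the types attaining $\nu$, choose one whose distinguished atom has a support of maximal size. By Lemma 2 it is realized by some $D$, a state $S$ with an injective derivation, and an atom $h_0$. Apply the construction above with $H=\operatorname{supp}h_0$.

Call a set $X$ of inner atoms **reachable** if $g_1(X)>0$. This does not depend on $t$ or on the positive weighting $z$, and by Lemma 6 it is equivalent to $g_2(X)>0$. For reachable $X$ and an inner atom $b\notin X$ we have
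$$\log\frac{1-p_{2,b}(X)}{1-p_{1,b}(X)}=\sum_{U\supseteq\operatorname{supp}b,\ |U|\le k}\delta_{\tau(U)}(z_Ut).\tag{4}$$
Here $\tau(U)$ is the type of $(D,Z\cup X,b)$ on $U$, which is realized by Lemma 6. So $p_{1,b}(X)-p_{2,b}(X)=O(t^\nu)$. Call $(X,b)$ **critical** if this difference has order exactly $\nu$. Then some $\delta_{\tau(U)}$ has order $\nu$, and the maximality of $|H|$ forces $\operatorname{supp}b=H$.

For the pair $(S\setminus Z,h_0)$, the coefficient of $t^\nu$ in (4) is a non-zero polynomial in $z$. Fix a positive $z$ at which it does not vanish. Critical pairs then exist. Let $(T,h)$ be one with $|T|$ minimal, and put $Y=T+h$.

We claim that $(T,h)$ is the only critical pair $(X,b)$ with $X+b\subseteq Y$. Let $(X,b)$ be any critical pair with $|X|=|T|$. Let $X'$ consist of the atoms of $X$ that have a path to $b$ through inner atoms of the joint graph. All inner causes of instances with effects in $X'+b$ have the same values in $X'$ as in $X$. So $X'$ is reachable and $(X',b)$ is critical. Minimality gives $X'=X$.

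Now suppose that $(Y-b,b)$ is critical for some $b\ne h$. Then there are paths through inner atoms from $h$ to $b$ and from $b$ to $h$. Both atoms have the support $H$, so we have found a tuple cycle. This contradicts Assumption 3 and proves the claim.

By Lemma 1 a) and c), $g_i(Y)$ is the value of $G_Y$ at $x_{b,X}=p_{i,b}(X)$ for reachable $X$ and $x_{b,X}=0$ otherwise. All these arguments are $O(t^m)$. Except for $x_{h,T}$, their values for $i=1$ and $i=2$ differ by $O(t^{\nu+1})$. Lemma 1 b) therefore yields
$$g_1(Y)-g_2(Y)=g_1(T)\big(p_{1,h}(T)-p_{2,h}(T)\big)+O\big(t^{m|T|+\nu+1}\big).$$
A derivation of $T$ uses $|T|$ instances, so $g_1(T)$ has order exactly $m|T|$. Hence, $g_1(Y)-g_2(Y)$ has order exactly $m|T|+\nu$.

In particular $Y$ is reachable, so the types of $(D,Z\cup Y)$ are realized. Now $\log(f_2(Y)/f_1(Y))$ is a sum of terms $\delta_\tau(z_Ut)$ over such types, and thus it is $O(t^\nu)$. Lemma 6 gives
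$$g_1(Y)-g_2(Y)=g_1(Y)\Big(1-\frac{f_1(Y)}{f_2(Y)}\Big)=O\big(t^{m(|T|+1)+\nu}\big).$$
As $m\ge1$, this is a contradiction. □

*Proof of Theorem 2.*

a) ⇒ c) A state is possible exactly if it has positive probability for some parameters. So both structures have the same possible states and the same types. Let $w$ be positive and $s>0$ small. By a) and Theorem 1, some $\pi_2$ has the same mechanism as $sw$. The relevant values $p_h(S)$ are below one. Hence, a clause with $\pi_{2,r}=1$ contributes to none of them, and we may reset its probability to zero. Taking logarithms, Lemma 3 gives
$$-\sum_{r\in\mathbf P_1}\log(1-sw_r)N_r\in\operatorname{Cone}(\mathbf P_2).$$
Finitely generated cones are closed. Divide by $s$, let $s\to0$, and then let $w$ tend to a unit vector. We obtain $\operatorname{Cone}(\mathbf P_1)\subseteq\operatorname{Cone}(\mathbf P_2)$, and symmetry gives equality.

c) ⇒ b) Let all $\pi_{1,r}<1$. Write $-\sum_r\log(1-\pi_{1,r})N_r$ as $\sum_{r\in\mathbf P_2}\lambda_rN_r$ with $\lambda_r\ge0$. By Lemma 3 the choice $\pi_{2,r}=1-e^{-\lambda_r}$ has the same mechanism. Parameters equal to one are covered by taking limits in the compact parameter cube. For $\pi_1$ with values in $(0,1)$, Proposition 1 shows that every state possible for $\mathbf P_1$ is possible for $\mathbf P_2$. Now exchange the two structures.

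b) ⇒ a) This is Proposition 1. □

*Proof of Corollary 1.* Match the parameters as in Theorem 2 b). An intervention leaves a ground program on the remaining atoms with the probabilities $p_h(T\cup Z)$, where $Z$ is the set of atoms made true. These agree for both programs, so Lemma 1 a) applies. □

*Proof of Theorem 3.* We compute $\mathcal T(\mathbf P)$ with the tree argument familiar from Datalog satisfiability [Ha01]. For a local world $W$ and an atom $a$ true in it, let $W[a]$ be the isomorphism class of the restriction of $W$ to $\operatorname{supp}a$, with $a$ marked.

Let $\mathcal D$ be the least set that is closed under the following rule. Suppose that $a$ is true in $W$ and is the effect of an injective instance active in $W$. If $W[b]\in\mathcal D$ for all positive causes $b$ of this instance, then $W[a]\in\mathcal D$. We claim that a type with local world $W$ is realized if and only if $W[a]\in\mathcal D$ for all atoms $a$ true in $W$.

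If the type is realized, take a realizing state with an injective derivation by Lemma 2. Induction along the derivation shows that the marked restrictions of all its atoms lie in $\mathcal D$.

Conversely, start from $W$. For each true atom $a$, take the local world that first put $W[a]$ into $\mathcal D$. Attach a copy of it along $\operatorname{supp}a$, using new individuals elsewhere. Continue in the same way with the positive causes of its instance. This ends with a finite tree of local worlds in which neighbours agree on their overlap. Their union is a database $D$ with a state $S^+$ that restricts to each of them.

Let $S\subseteq S^+$ be the set of atoms for which a world was attached. It contains all true atoms of $W$, so $(D,S)$ restricts to $W$. Each chosen instance has its positive causes in $S$ and the atoms of its negative causes outside $S^+$. So it is active in $S$. Ordering the atoms by the least height of a subtree attached for them gives a derivation of $S$. This proves the claim.

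The number of local worlds is doubly exponential in the size of the input, and exponential for bounded arities. Within the same bounds we compute $\mathcal D$, the sets $\mathcal T(\mathbf P_i)$ and the integer vectors $N_r$. Linear programming decides whether each generator of one cone lies in the other. By Theorem 2 this decides equivalence. □
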